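# Nuisance-Adjusted Rounding for Comparison Design and s–t Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons can inform the difference between two alternatives indirectly, through other alternatives whose strengths are unknown. With equally precise comparisons, the variance of this difference is an effective resistance. Selecting the best $B$ comparisons is therefore the $s$–$t$ effective resistance network design problem of Chan, Lau, Schild, Wong and Zhou. They gave an 8-approximation and conjectured that the integrality gap of the convex relaxation is exactly two. We prove the conjecture, for graphs and more generally for all totally unimodular target–nuisance models. The proof rounds the weights of the estimator while holding its exposure to every nuisance parameter at zero. For graphs, we also give a deterministic polynomial-time $(9/8+\varepsilon)$-approximation for every fixed $\varepsilon>0$. It combines a sharper rounding for large budgets with an approximation scheme for small ones. Finally, we show that no approximation scheme covers all budgets unless P = NP.

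## 1 Introduction

Pairwise comparisons are widely used to evaluate treatments, players and language models. Often one difference matters most, such as that between a new model $s$ and an incumbent $t$. The available comparisons form the edges of a graph. When they are equally precise, the variance of the estimated difference is proportional to the effective resistance between $s$ and $t$ (Bailey and Cameron, 2009). An experimenter who can afford $B$ distinct comparisons thus needs a $B$-edge subgraph of least resistance.

Chan et al. (2022) studied this problem as an interpolation between shortest paths and minimum-cost flows. They proved it NP-hard and gave a randomized 8-approximation, remarking that the analysis can be tightened to a factor below five. They also showed that the integrality gap of the natural convex relaxation is at least two, and conjectured that it equals two.

The difficulty comes from the other vertices. Each carries an unknown parameter, and the budget may be far smaller than their number. General rounding theorems for experimental design do not apply in this range. Moreover, dropping one comparison from a long chain destroys all the information in that chain.

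A related criterion appears in the Nuisance-Adjusted Optimal Design (NAOD) of Du et al. (2026), developed for preference learning with biased LLM judges. They observe that one cross-information term determines both how much nuisance bias a design exposes and how much target information it loses. They conclude that nuisance adjustment belongs inside the selection step. With a scalar target and incidence features, their finite-pool criterion becomes effective resistance.

We state our rounding in their target–nuisance terms. A fractional design is first converted to estimator weights with zero nuisance exposure. These weights are rounded to a lattice without changing the exposure, and the design is read off as their support. For small budgets, the exposure of a partial solution serves as the state of a dynamic program.

The paper makes three contributions.

- We prove that the integrality gap is exactly two. The rounding is deterministic and applies to every totally unimodular model, whatever the number of nuisance parameters (Theorem 4.2).
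- We give a $(9/8+\varepsilon)$-approximation on all graphs (Theorem 5.2). The ratio improves to $1+\varepsilon$ when the budget is within a constant factor of the $s$–$t$ distance (Theorem 5.1). The budget is never exceeded.
- We strengthen NP-hardness to hardness of approximation within an absolute constant (Theorem 5.3).

## 2 Related Work

**Effective resistance and network design.** Ghosh et al. (2008) studied convex programs for minimizing effective resistance. The closest work is Chan et al. (2022), who decompose the fractional electrical flow into paths and sample paths independently. Besides the results above, they obtain a factor approaching two for very large budgets and an approximation scheme for series-parallel graphs. We know of no later improvement for general graphs. We use the same flow but round all of its units jointly, so that each edge load changes by less than one unit.

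**Exact designs with nuisance parameters.** Optimizing a design for one linear functional goes back to Elfving (1952). Near-optimal rounding is known for many criteria when the budget sufficiently exceeds the total number of parameters (Allen-Zhu et al., 2021; Nikolov et al., 2022). Du et al. (2026) round by largest weights and certify the result afterwards, without an a priori ratio. Our guarantees need only a budget large enough to make the target estimable.

**Combinatorial tools.** We use the integrality theorem of Hoffman and Kruskal (1956). Rounding under exact linear constraints also underlies balanced sampling (Deville and Tillé, 2004). The cyclic patching step in Appendix B.2 is the gasoline argument of Berger et al. (2011). Dynamic programming over distance layers and sparse boundaries is in the spirit of Baker (1994) and Arora (1998). Here the graph is arbitrary, and the sparse boundaries come from optimality of the solution.

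## 3 Problem Setting

**The target–nuisance model.** A pool contains $N$ observations. Observation $i$ has mean $X_i\theta+W_i^\top a$, where $\theta\in\mathbb R$ is the target and $a\in\mathbb R^r$ is the nuisance. Errors are uncorrelated with unit variance. For inclusion weights $x\in[0,1]^N$, the effective target information and the variance are
$$
I(x)=\min_{a\in\mathbb R^r}\sum_i x_i(X_i+W_i^\top a)^2,\qquad R(x)=1/I(x). \tag{1}
$$
Thus $I(x)$ is the Schur complement of the nuisance block in the joint information. For a set $S$, we write $I(S)$ and $R(S)$ for the values at its indicator. The model is *totally unimodular* if every minor of $[X\ W]$ lies in $\{0,\pm1\}$.

**Performance metric.** Let $d$ be the least size of a set $S$ with $R(S)<\infty$. For an integer budget $B\ge d$, define
$$
\mathrm{OPT}=\min_{|S|\le B}R(S),\qquad 
\mathrm{REL}=\min\Big\{R(x):x\in[0,1]^N,\ \sum_i x_i\le B\Big\}.
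$$
A vector $x$ satisfying these constraints is *feasible*. The integrality gap is the supremum of $\mathrm{OPT}/\mathrm{REL}$ over instances.

**Comparison graphs.** Let the observations be the edges of a connected graph $G=(V,E)$, with parallel edges allowed. Each edge measures the difference between the strengths of its endpoints. Fix the strength of $t$ at zero, let $\theta$ be that of $s$, and treat the rest as nuisance. Then $[X\ W]$ is a signed incidence matrix with one column removed, so it is totally unimodular.

In this case (1) is the Dirichlet principle, $R(S)$ is the $s$–$t$ effective resistance of $(V,S)$, and $d=\operatorname{dist}(s,t)$. The quantities OPT and REL are those of Chan et al. (2022). The Bradley–Terry model at equal strengths has the same information up to a constant factor.

**Nuisance exposure.** A linear statistic with weights $z\in\mathbb R^N$ has mean $(X^\top z)\theta+(W^\top z)^\top a$. We call $W^\top z$ its nuisance exposure. We say that $z$ is *balanced with value $m$* if $X^\top z=m$ and $W^\top z=0$. On a graph, these vectors are the $s$–$t$ flows of value $m$. The following classical duality is the Gauss–Markov theorem, or Thomson's principle on a graph.

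**Lemma 3.1 (Exposure form of the criterion).** *With $0/0=0$,*
$$
R(x)=\min\Big\{\sum_i f_i^2/x_i:\ f\text{ is balanced with value }1\Big\}.
$$

In particular, every balanced $h$ of value $m>0$ satisfies
$$
R(\operatorname{supp}h)\le\|h\|_2^2/m^2. \tag{2}
$$
We call $\|h\|_2^2$ the *energy* of $h$.

## 4 Nuisance-Adjusted Rounding

### 4.1 Integer Weights with Zero Exposure

By (2), it suffices to find a balanced vector with small support and low energy. Total unimodularity lets us look among integer vectors.

**Lemma 4.1 (Balanced rounding).** *Suppose the model is totally unimodular.*

1. *The least $\ell_1$ norm of a balanced vector of value one is $d$. A set $S_0$ with $|S_0|=d$ and $R(S_0)\le d$ can be found in polynomial time.*
2. *Let $f$ be balanced with value one, and let $m$ be a positive integer. Then $mf$ is a convex combination of at most $N+1$ balanced integer vectors $h$ of value $m$ with $\lfloor mf_i\rfloor\le h_i\le\lceil mf_i\rceil$ for all $i$. For rational $f$, these can be found in polynomial time.*

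Appendix A proves both lemmas.

### 4.2 The Exact Integrality Gap

The scale $m$ controls a tradeoff. A larger scale reproduces $f$ more accurately but uses more observations. Algorithm 1 chooses the smallest scale at which the mean of $\|h\|_1$ reaches half the budget.

> **Algorithm 1: Nuisance-adjusted rounding**
>
> **Input:** a feasible $x$ with $R(x)<\infty$.
>
> 1. If $d\le2R(x)$, return $S_0$.
> 2. Compute the minimizer $f$ in Lemma 3.1 and set $m=\lceil B/(2\|f\|_1)\rceil$.
> 3. Decompose $mf$ as in Lemma 4.1.
> 4. Among the resulting vectors with $\|h\|_1\le B$, take one of least energy and return its support.

**Theorem 4.2 (Integrality gap two).** *For every totally unimodular model, every $B\ge d$ and every feasible $x$ with $R(x)<\infty$, Algorithm 1 returns a set $S$ with*
$$
|S|\le B,\qquad R(S)\le2R(x).
$$
*It runs in polynomial time for rational $x$. The integrality gap is exactly two, both for totally unimodular models and for graphs.*

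The lower bound is due to Chan et al. (2022). Take two disjoint $s$–$t$ paths of length $d$, and let $B=2d-1$. Then $\mathrm{OPT}=d$, while uniform weights give $R(x)=d^2/B$. Appendix B.1 proves the upper bound.

### 4.3 Large Budgets

The example above cannot afford a second path. When the budget pays for many paths, the loss is much smaller.

**Theorem 4.3 (Rounding with a large budget).** *Consider a graph with $m_0=\lfloor\sqrt{B/d}\rfloor\ge8$. From any feasible rational $x$, one can compute in polynomial time a set $S$ with $|S|\le B$ and*
$$
R(S)\le\frac98\Big(\frac{m_0}{m_0-1}\Big)^2R(x).
$$

Appendix B.2 gives the proof. It also shows that the gap can be as large as $36/35$ for arbitrarily large $B/d$.

## 5 Beyond the Convex Relaxation

### 5.1 Selection with a Small Budget

When $B/d$ is bounded, an integer flow of constant value approximates the optimal design. The task is to find such a flow with support at most $B$ and nearly least energy.

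We show that a least-energy flow has no long detours. It therefore has $O(\rho)$ edges in any ball of radius $\rho$, however dense the graph is. This allows it to be cut along distance layers into parts of bounded exposure, which a dynamic program can assemble.

**Theorem 5.1 (Approximation scheme for small budgets).** *Fix $K\ge1$ and $\varepsilon>0$. On graphs with $d\le B\le Kd$, a deterministic polynomial-time algorithm finds $S$ with $|S|\le B$ and $R(S)\le(1+\varepsilon)\mathrm{OPT}$.*

The proof is in Appendix C. The two budget ranges together cover all instances.

**Theorem 5.2 (Approximation for every budget).** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds, on every graph and for every $B\ge d$, a set $S$ with $|S|\le B$ and $R(S)\le(9/8+\varepsilon)\mathrm{OPT}$.*

The degree of the polynomial grows very quickly as $\varepsilon$ decreases, so these two theorems are statements about approximability. Algorithm 1 and Theorem 4.3 need only linear algebra and linear programming.

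### 5.2 Hardness of Approximation

The budget restriction in Theorem 5.1 cannot be removed.

**Theorem 5.3 (No general approximation scheme).** *There is an absolute constant $\varepsilon_1>0$ such that approximating OPT within a factor $1+\varepsilon_1$ is NP-hard on simple graphs.*

Appendix D gives the reduction.

## 6 Conclusion

We rounded estimator weights under exact nuisance balance to select comparisons within a hard budget. This proves that the $s$–$t$ effective resistance relaxation has integrality gap two. A dynamic program over exposures then brings the approximation ratio to $9/8+\varepsilon$, and some constant loss is unavoidable unless P = NP. We have not determined the best constant. Unequal costs or precisions, including Bradley–Terry information at unequal strengths, are not covered.

## References

- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.
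- S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 1998.
- R. A. Bailey and P. J. Cameron. Combinatorics of optimal designs. *Surveys in Combinatorics*, 2009.
- B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 1994.
- A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 2011.
- P. H. Chan, L. C. Lau, A. Schild, S. C. Wong and H. Zhou. Network design for s–t effective resistance. *ACM Transactions on Algorithms*, 2022.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1971.
- Z. Du, H. Zhang, H. Zhu and B. Zhang. Optimal design for active preference learning with biased LLM judges. arXiv:2609.38860, 2026.
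- G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 1952.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- A. Ghosh, S. Boyd and A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 2008.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. *Linear Inequalities and Related Systems*, 1956.
- A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 2022.
- E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.

# Appendix

## A Technical Foundations

This appendix proves the two basic lemmas. We use two standard facts. A polyhedron with a totally unimodular constraint matrix and integer right-hand sides has integer vertices (Hoffman and Kruskal, 1956). A rational point of a rational polytope in $\mathbb R^N$ can be written in polynomial time as a convex combination of at most $N+1$ vertices (Grötschel et al., 1988).

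**Proof of Lemma 3.1.** Let $a^\star$ attain (1), and put $u_i=X_i+W_i^\top a^\star$. If $f$ is balanced with value one and supported on $\operatorname{supp}x$, then
$$
1=\Big(\sum_i f_iu_i\Big)^2\le I(x)\sum_i f_i^2/x_i.
$$
Hence both sides of the lemma are infinite when $I(x)=0$. Otherwise, the normal equations give $\sum_i x_iu_iW_i=0$ and $\sum_i x_iu_iX_i=I(x)$. So $f_i=x_iu_i/I(x)$ is balanced with value one and attains equality. ∎

**Proof of Lemma 4.1.** Splitting $f$ into positive and negative parts turns $\ell_1$ minimization into a totally unimodular linear program. It has an integer optimum $f^\circ$, and $\|f^\circ\|_1\ge|\operatorname{supp}f^\circ|\ge d$.

Conversely, a balanced vector of value one with minimum support uses $d$ linearly independent rows. Its nonzero part is a column of the inverse of a nonsingular totally unimodular matrix, so its entries are $\pm1$. Thus $\|f^\circ\|_1=d$, and $f^\circ$ has exactly $d$ nonzero entries, all $\pm1$. Take $S_0=\operatorname{supp}f^\circ$ and apply (2).

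For the second part, apply the two facts above to
$$
P_m=\{z:\ X^\top z=m,\ W^\top z=0,\ \lfloor mf\rfloor\le z\le\lceil mf\rceil\},
$$
which contains $mf$. ∎

**A scalar inequality.** For $y,\alpha\ge0$ and $0<x\le1$,
$$
\frac{y^2}{x}+\alpha^2x-2\alpha y=\frac{(y-\alpha x)^2}{x}\ge(y-\alpha)_+^2. \tag{3}
$$
The inequality also holds when $x=y=0$.

## B Theory for Nuisance-Adjusted Rounding

This appendix first proves the factor two and then the sharper bound for large budgets. Write $R=R(x)<\infty$, and let $f$ attain Lemma 3.1. Negating rows of $[X\ W]$ changes neither (1) nor total unimodularity, so we assume $f\ge0$.

### B.1 Proof of Theorem 4.2

If $d\le2R$, the set $S_0$ suffices. Assume $d>2R$, and put
$$
\ell=\sum_i f_i,\qquad \kappa=B/\ell,\qquad m=\lceil\kappa/2\rceil .
$$
Cauchy–Schwarz gives $\ell^2\le BR$. Together with Lemma 4.1, this yields
$$
\ell\ge d>2R\ge2\ell/\kappa. \tag{4}
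$$
Hence $\kappa>2$ and $m\ge2$.

Draw $h$ according to the convex combination in Lemma 4.1. Let $Z=\sum_i h_i=\|h\|_1$, so that $\mathbb EZ=m\ell$. Let $\mathcal G$ be the event $Z\le B$, and define
$$
\alpha=\max\{1/3,\ 1-m/\kappa\}\in[1/3,1/2].
$$

**The budget holds with probability at least $\alpha$.** If $m\le2\kappa/3$, Markov's inequality gives $\mathbb P(\mathcal G)\ge1-m/\kappa=\alpha$.

Otherwise $\alpha=1/3$ and $2(m-1)<\kappa<3m/2$, which forces $m\in\{2,3\}$. In both cases $\kappa^2>2m$. Lemma 4.1 and (4) give $Z\ge md\ge2m\ell/\kappa$. Markov's inequality applied to $Z-2m\ell/\kappa$ gives
$$
\mathbb P(Z>B)\le\frac{m(\kappa-2)}{\kappa^2-2m}.
$$
This is at most $2/3$ exactly when $2\kappa^2-3m\kappa+2m\ge0$. For $m=2$, the expression is $2(\kappa-1)(\kappa-2)>0$. For $m=3$, it is $2\kappa^2-9\kappa+6$, which is positive because $\kappa>4$. Thus $\mathbb P(\mathcal G)\ge\alpha$ in every case.

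**The conditional energy of one coordinate.** Write $y_i=mf_i=j+\tau$, with $j$ an integer and $0\le\tau<1$. Then $h_i=j+\xi$, where $\xi$ is Bernoulli with mean $\tau$. Since $h_i(h_i-1)=j(j-1)+2j\xi$,
$$
\mathbb E[h_i(h_i-1)\mid\mathcal G]\le j(j-1)+2j\min\{1,\tau/\alpha\}.
$$
The right side vanishes if $j=0$. If $j\ge1$, put $u=(\alpha-\tau)_+$. Using $\alpha\le1/2$ and $y_i-\alpha\ge j-u\ge0$, the right side equals
$$
j(j+1)-\frac{2ju}{\alpha}\le2j^2-4ju\le2(j-u)^2\le2(y_i-\alpha)^2.
$$
Therefore, for every $i$,
$$
\mathbb E[h_i(h_i-1)\mid\mathcal G]\le2(y_i-\alpha)_+^2. \tag{5}
$$

**The total energy.** Conditioning on $Z\le B$ cannot raise the mean of $Z$. Summing (5), and using (3) with $\sum_i x_i\le B$, we obtain
$$
\begin{aligned}
\mathbb E[\|h\|_2^2\mid\mathcal G]
&\le m\ell+2\,(m^2R+\alpha^2B-2\alpha m\ell)\\
&=2m^2R+\ell\,\{m(1-4\alpha)+2\alpha^2\kappa\}.
\end{aligned}
$$
If $m\le2\kappa/3$, then $m=(1-\alpha)\kappa$, and the term in braces is $\kappa(1-2\alpha)(1-3\alpha)\le0$. Otherwise it is $2\kappa/9-m/3<0$.

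Some vector of the decomposition therefore has $|\operatorname{supp}h|\le\|h\|_1\le B$ and $\|h\|_2^2\le2m^2R$. Inequality (2) gives $R(S)\le2R$. The example in Section 4.2 has ratio at least $2-1/d$, so the gap is exactly two. ∎

### B.2 Proof of Theorem 4.3

If $R\ge d$, return a shortest path. If $|\operatorname{supp}f|\le B$, return that support, whose resistance is at most $\|f\|_2^2\le R$. We assume that neither holds.

**Choice of scale.** Choose $T>0$ with $\sum_e\min\{1,Tf_e\}=B$, and put $g=Tf$. Inequality (3) with $\alpha=1$ gives
$$
g_e^2/x_e+x_e\ge g_e\max\{1,g_e\}+\min\{1,g_e\}.
$$
Summing over edges yields
$$
T^2R\ge\sum_e g_e\max\{1,g_e\}\ge B. \tag{6}
$$
Since $R<d$, the integer $m=\lfloor T\rfloor$ satisfies $m\ge m_0\ge8$. In particular, $T/m\le9/8$.

Let $\varphi$ interpolate $y^2$ linearly between consecutive integers. Then $\varphi(y)=y$ on $[0,1]$. On $[j,j+1]$ with $j\ge1$,
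$$
\varphi(y)=(2j+1)y-j(j+1)\le\frac{(2j+1)^2}{4j(j+1)}\,y^2\le\frac98y^2.
$$
In both cases, $\varphi(mf_e)\le\frac98(m/T)^2g_e\max\{1,g_e\}$.

Define $c(z)=\sum_e\min\{1,z_e\}$ and $w(z)=\sum_e\varphi(z_e)$. Both are affine on $P_m$. On nonnegative integer vectors, they are the support size and the energy. By (6) and $m\le T$,
$$
c(mf)\le B,\qquad w(mf)\le\tfrac98m^2R.
$$

**Meeting the budget.** Let $z$ be a vertex of $P_m\cap\{c\le B\}$ minimizing $w$, so that $w(z)\le\frac98m^2R$. If $z$ is integral, return its support and apply (2).

Otherwise $z$ lies inside an edge $[h^0,h^1]$ of $P_m$, with $c(h^0)<c(z)=B<c(h^1)$. Adjacent vertices of a flow polytope differ along a single cycle. Here they differ by one unit on each edge of that cycle. Choose $\mu$ so that $w+\mu c$ is constant on $[h^0,h^1]$.

Go around the cycle, changing one coordinate at a time from its value in $h^0$ to its value in $h^1$. The increments of $w+\mu c$ sum to zero. By starting just after a position where their partial sum is largest, we make every partial sum nonpositive.

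Each step changes $c$ by $0$ or $\pm1$. Some intermediate vector $h'$ therefore has $c(h')=B$, and it satisfies
$$
w(h')+\mu B\le w(h^0)+\mu c(h^0)=w(z)+\mu B.
$$
Thus $h'$ is a nonnegative integer vector with support size $B$ and energy at most $\frac98m^2R$.

**Restoring balance.** The changed coordinates form a path. The net outflow of $h'$ is consequently $m(\mathbf 1_s-\mathbf 1_t)+\mathbf 1_u-\mathbf 1_v$ for two vertices $u,v$. A decomposition of $h'$ into unit paths and cycles contains at least $m-1$ paths from $s$ to $t$. The sum of $m-1$ such paths is a flow dominated coordinatewise by $h'$. By (2),
$$
R(\operatorname{supp}h')\le\frac98\,\frac{m^2}{(m-1)^2}\,R .
$$
The factor decreases in $m$, and $m\ge m_0$. ∎

**A persistent gap.** Consider a gadget with one edge from $s$ to a new vertex and two parallel edges from that vertex to $t$. Take $2n$ copies and $B=5n$. Weights $1,\frac34,\frac34$ give information $3/5$ per copy. Selecting $j\in\{0,1,2,3\}$ edges of a copy gives information at most $(1+j)/6$, so every subset within budget averages at most $7/12$ per copy. Hence $\mathrm{OPT}/\mathrm{REL}\ge36/35$ for every $n$.

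## C Selection with a Small Budget

This appendix proves Theorems 5.1 and 5.2. We reduce to integer flows of constant value, describe the geometry of an optimal one, and then search for its parts.

### C.1 Optimal Integer Flows

Fix $m=\lceil K/\sqrt\varepsilon\rceil$. Let $f$ attain Lemma 3.1 for an optimal set. Cauchy–Schwarz and Lemma 4.1 give
$$
\mathrm{OPT}\ge d^2/B\ge B/K^2. \tag{7}
$$
The rounding of $mf$ in Lemma 4.1 stays within $\operatorname{supp}f$, and each coordinate has variance at most $1/4$.

Now let $h$ have least energy among integer $s$–$t$ flows of value $m$ with at most $B$ nonzero entries. The rounding shows that
$$
\|h\|_2^2\le m^2\,\mathrm{OPT}+B/4. \tag{8}
$$
Put $H=\operatorname{supp}h$, and direct each edge of $H$ along the flow. There is no directed cycle, since subtracting one would lower the energy. So $h$ is a sum of $m$ directed $s$–$t$ paths, and $1\le h_e\le m$ on $H$. All distances below are measured in the undirected graph $G$.

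**Lemma C.1 (No long detours).** *A directed path in $H$ from $u$ to $v$ has at most $6m\operatorname{dist}(u,v)$ edges. Consequently, at most $12m^2\rho$ edges of $H$ have both ends in any given ball of radius $\rho$.*

*Proof.* Suppose such a path $P$ has length $L>6m\delta$, where $\delta=\operatorname{dist}(u,v)$. Let $j\in\{1,\dots,m\}$ be the smallest value that $h$ takes on at least $L/(4m)$ edges of $P$. At most $L/4$ edges of $P$ have a smaller value.

Subtract $j$ units along $P$, allowing entries to become negative. This removes at least $L/(4m)>\delta$ edges from the support. The energy falls by at least $j^2$ on each edge with $h_e\ge j$, and rises by at most $j^2$ on each other edge. It therefore falls by at least $j^2L/2$ in total. All entries still have absolute value at most $m$.

Next add $j$ units along a shortest $u$–$v$ path. This restores balance and adds at most $\delta$ edges to the support. The energy rises by at most
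$$
\delta(2mj+j^2)\le3mj^2\delta<j^2L/2.
$$
The resulting flow contradicts the choice of $h$.

For the second claim, consider each of the $m$ paths of $h$. Its first and last vertices in the ball are at distance at most $2\rho$, so at most $12m\rho$ of its edges lie between them. ∎

### C.2 Parts with Bounded Exposure

For an edge vector $z$, let $\partial z\in\mathbb R^V$ list the net outflows, which are its exposures to the vertex strengths. For $A\subseteq E$, let $h_A$ agree with $h$ on $A$ and vanish elsewhere. Put $q(A)=\|\partial h_A\|_1$. In particular, $q(E)=2m$.

The *level* of an edge relative to a vertex $v$ is the distance from $v$ to its nearer endpoint. A *band* is the set of edges whose levels relative to some vertex lie in a given interval.

**Lemma C.2 (One round of splitting).** *Suppose $A\cap H\ne\emptyset$. There are a vertex $v$ and a partition of the levels into consecutive intervals, some of them marked, with the following properties.*

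1. *Each marked band contains at most $24m^2$ edges of $H$.*
2. *The marked bands together contain at least $|A\cap H|/(6m\,q(A))$ edges of $A\cap H$.*
3. *If $A'$ is the intersection of $A$ with a union of consecutive bands of the partition, then $q(A')\le q(A)+96m^3$.*

*Proof.* The integer vector $h_A$ is acyclic, so it is a sum of $q(A)/2$ directed paths. One of them has at least $2|A\cap H|/q(A)$ edges. Let $v$ be its first vertex, and let $\rho$ be the distance from $v$ to its last vertex. Lemma C.1 gives $\rho\ge|A\cap H|/(3m\,q(A))$.

Each of the levels $0,\dots,\rho-1$ contains an edge of this path. Together they contain at most $12m^2\rho$ edges of $H$. At least $\rho/2$ of them therefore contain at most $24m^2$ edges of $H$ each. Make each such level a marked interval, and group the remaining levels into maximal unmarked intervals. This gives the first two properties.

For the third, let $A'$ correspond to the levels $[i,j]$. A vertex at distance $k$ from $v$ meets only edges of levels $k-1$ and $k$. Unless $k\in\{i,j+1\}$, its entry in $\partial h_{A'}$ is therefore either zero or equal to its entry in $\partial h_A$.

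At distance $i$, the entries of $\partial h_{A'}$ are the contributions of the edges of $A$ at level $i$. They also equal the entries of $\partial h_A$ minus the contributions from level $i-1$. One of these two levels is marked or empty, so its contributions have $\ell_1$ norm at most $2\cdot24m^2\cdot m=48m^3$. The vertices at distance $i$ thus add at most $48m^3$ to $q$. The same argument applies at distance $j+1$. ∎

**Iterating the split.** Start with $A=E$. In each round, apply Lemma C.2 to every unmarked piece that meets $H$, and intersect the piece with the resulting bands. Marked pieces are not split again.

After $i$ rounds, every piece is an intersection of at most $i$ bands and has $q\le96m^3(i+1)$. The next round therefore marks at least a fraction $1/(576m^4(i+1))$ of the unmarked edges of $H$. Set
$$
D=(4m^2)^{576m^4},\qquad Q=96m^3(D+1).
$$
After $D$ rounds, the set $U$ of unmarked edges of $H$ satisfies
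$$
|U|\le B\exp\Big(-\frac1{576m^4}\sum_{i=1}^D\frac1i\Big)\le\frac{B}{4m^2}. \tag{9}
$$
Both $D$ and $Q$ depend only on $K$ and $\varepsilon$.

### C.3 The Dynamic Program

A *region* is an intersection of at most $D$ bands. There are $|V|^{O(D)}$ regions, and they can be listed without knowing $h$. A *state* $(A,b,j)$ consists of a region $A$, a vector $b\in\mathbb Z^V$ with $\|b\|_1\le Q$, and an integer $0\le j\le B$. The number of states is polynomial.

An integer vector $z$ is *admissible* for this state if it is supported on $A$, satisfies $\partial z=b$, and has at most $j$ nonzero entries. Its truncated energy is
$$
\bar w(z)=\sum_e\min\{z_e^2,m^2\}.
$$
Process the regions in order of increasing size. For each state, store an admissible vector of least $\bar w$ among the following candidates, if there is one.

- **(a)** All vectors with at most $24m^2$ nonzero entries, each of absolute value at most $m$.
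- **(b)** One vector of minimum support size among integer vectors supported on $A$ with $\partial z=b$.
- **(c)** All sums of the vectors stored for $(A_1,b_1,j_1)$ and $(A_2,b_2,j_2)$, where nonempty regions $A_1,A_2$ partition $A$, $b_1+b_2=b$ and $j_1+j_2=j$.

Candidate (b) is computable in polynomial time. An edge set supports an integer vector with $\partial z=b$ exactly when $b$ sums to zero on each of its components, counting isolated vertices. It therefore suffices to try all partitions of $\operatorname{supp}b$ into zero-sum parts and connect each part by a minimum Steiner tree in $A$. There are at most $Q$ terminals, and Steiner trees with boundedly many terminals are computable in polynomial time (Dreyfus and Wagner, 1971).

**Proof of Theorem 5.1.** We claim that for every piece $A$ of the splitting, including $E$, the vector stored for $(A,\partial h_A,|A\cap H|)$ has truncated energy at most
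$$
\|h_A\|_2^2+m^2|A\cap U|. \tag{10}
$$
If $A$ is marked or misses $H$, then $h_A$ is a candidate of type (a). If $A$ is unmarked after round $D$, candidate (b) has at most $|A\cap H|=|A\cap U|$ nonzero entries, and (10) again holds.

For a piece that was split, combine its nonempty children in order of level. Every partial union is a region, and it has $q\le Q$ by the third property in Lemma C.2. Each combination is thus a candidate of type (c). Since $\bar w$ and (10) are additive over disjoint sets, the claim follows by induction.

The algorithm takes the best stored vector $z$ over the states $(E,m(\mathbf 1_s-\mathbf 1_t),j)$ with $j\le B$. By (8)–(10),
$$
\bar w(z)\le m^2\,\mathrm{OPT}+B/2.
$$
Cancelling directed cycles in $z$ gives an acyclic flow $z'$ of value $m$ with $|z'_e|\le\min\{|z_e|,m\}$. Hence $\|z'\|_2^2\le\bar w(z)$. By (2) and (7), the set $S=\operatorname{supp}z$ satisfies $|S|\le B$ and
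$$
R(S)\le\mathrm{OPT}+\frac{B}{2m^2}\le\Big(1+\frac{K^2}{2m^2}\Big)\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.\qquad∎
$$

**Proof of Theorem 5.2.** Choose an integer $m_1\ge8$ and $\eta>0$ with
$$
\frac98\Big(\frac{m_1}{m_1-1}\Big)^2(1+\eta)\le\frac98+\varepsilon.
$$
If $B\le m_1^2d$, apply Theorem 5.1.

Otherwise, solve the relaxation. By (1), $I$ is concave, and its value and a supergradient are obtained from one linear system. Its maximum over feasible $x$ is at least $1/d$. The ellipsoid method therefore finds a feasible rational $x$ with $R(x)\le(1+\eta)\mathrm{REL}$ in polynomial time (Grötschel et al., 1988). Apply Theorem 4.3 and use $\mathrm{REL}\le\mathrm{OPT}$. ∎

## D Hardness of Approximation

This appendix proves Theorem 5.3. We first turn three-dimensional matching into a graph partition problem and then encode the partition by resistances.

We use the following theorem of Petrank (1994). Consider three disjoint sets of $k$ elements and a family of triples, each containing one element from each set. There are constants $\Delta$ and $\varepsilon_0\in(0,1)$ such that, even if every element lies in at most $\Delta$ triples, it is NP-hard to distinguish two cases: there are $k$ disjoint triples, or there are at most $(1-\varepsilon_0)k$.

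### D.1 Construction

**The partition graph.** We use the standard gadget for partition into three-vertex paths (see Garey and Johnson, 1979), with labels added. The graph $G_0$ has a vertex for each element. For each triple $(e_1,e_2,e_3)$, add nine new vertices $a_i,b_i,c_i$ for $i=1,2,3$. Add the edges $e_ia_i$, $a_ib_i$ and $a_ic_i$, together with $c_1c_2$ and $c_2c_3$. The number of vertices is $n\le(3+9\Delta)k$.

Give the vertices $e_3,c_3,b_1,b_2$ the label $\beta=-2$, where this includes every element of the third set. Give all other vertices the label $\beta=1$. One third of the labels are $-2$, so $\sum_v\beta_v^2=2n$.

A perfect matching partitions $G_0$ into three-vertex paths with label sum zero. In a matched gadget, use the sets $\{e_i,a_i,b_i\}$ and $\{c_1,c_2,c_3\}$. In an unmatched gadget, use the sets $\{c_i,a_i,b_i\}$.

**Lemma D.1.** *Suppose a spanning subgraph of $G_0$ has $\nu$ vertices in components of size other than three. Then there are at least $k-\nu$ disjoint triples.*

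*Proof.* Call those $\nu$ vertices bad, and call a gadget clean if none of its nine new vertices is bad. In a clean gadget, the component of $b_i$ is $\{e_i,a_i,b_i\}$ or $\{c_i,a_i,b_i\}$. If the first form occurs for some $i$, then the component of $c_i$ must be $\{c_1,c_2,c_3\}$. The first form then occurs for all three indices, and we select this triple. Selected triples are disjoint.

An element that is not bad shares a component with one of its neighbors. If all of its gadgets are clean, it is therefore covered by a selected triple. Each bad vertex excludes at most three elements, so at least $3k-3\nu$ elements are covered. ∎

**The comparison graph.** Put $\gamma=\varepsilon_0/(3+9\Delta)$ and $\Lambda=\lceil200/\gamma\rceil$. Add vertices $s$ and $t$ to $G_0$. Join each vertex $v$ of $G_0$ to $t$ by a new path of length $\Lambda+\beta_v$, and to $s$ by a new path of length $\Lambda-\beta_v$. Call these the two *arms* of $v$. Set
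$$
B=2\Lambda n+2n/3.
$$

By (1), $J(S)=4\Lambda^2I(S)$ is the least value of $\sum_{uv\in S}(\phi_u-\phi_v)^2$ over potentials with $\phi_t=0$ and $\phi_s=2\Lambda$. If $\phi_v=\Lambda+\psi_v$, the two complete arms of $v$ have least energy
$$
\frac{(\Lambda+\psi_v)^2}{\Lambda+\beta_v}+\frac{(\Lambda-\psi_v)^2}{\Lambda-\beta_v}
=2\Lambda+\frac{2\Lambda}{\Lambda^2-\beta_v^2}(\psi_v-\beta_v)^2. \tag{11}
$$

### D.2 Proof of Theorem 5.3

**Instances with a perfect matching.** Select all arms and the $2n/3$ edges of the path partition. Let $\omega=2/\Lambda$, which is at most the coefficient in (11).

The Laplacian $\mathcal L$ of a three-vertex path has eigenvalues $0,1,3$, and the label vector of each selected path is orthogonal to the constants. On each such path, diagonalization gives
$$
\min_\psi\{\omega\|\psi-\beta\|_2^2+\psi^\top\mathcal L\psi\}\ge\frac{\omega}{1+\omega}\|\beta\|_2^2.
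$$
Summing over paths shows that
$$
J(S)\ge J_1:=2\Lambda n+\frac{4n}{\Lambda+2}.
$$

**Instances with no large matching.** Let $|S|\le B$, and let $p$ be the number of vertices with an incomplete arm. Then $S$ contains at most $2n/3+2\Lambda p$ edges of $G_0$. These edges split the vertices of $G_0$ into at least $n/3-2\Lambda p$ components $C$. Hence
$$
\sum_C(|C|-3)\le6\Lambda p.
$$

Put $Y=\sum_C(\sum_{v\in C}\beta_v)^2/|C|$, and let $n_0$ count the components of size at most two. Each of these has a nonzero integer label sum, so $n_0\le2Y$. A component of size at least four satisfies $|C|\le4(|C|-3)$. By Lemma D.1,
$$
\gamma n\le\varepsilon_0k\le\nu\le2n_0+4(6\Lambda p+2n_0)\le24\Lambda p+20Y. \tag{12}
$$

Take $\psi_v$ to be the mean label of the component of $v$. The selected edges of $G_0$ then have zero energy. Also $|\psi_v|\le2$ and $\sum_v(\psi_v-\beta_v)^2=2n-Y$.

Interpolate linearly along complete arms, and use a constant potential on each remaining piece of an incomplete arm. Each incomplete arm saves at least $(\Lambda-2)^2/(\Lambda+2)\ge\Lambda/2$ relative to (11). Using (12), we obtain
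$$
\begin{aligned}
J(S)&\le2\Lambda n+\frac{4\Lambda n}{\Lambda^2-4}-\frac{2Y}{\Lambda}-\frac{\Lambda p}{2}\\
&\le J_0:=2\Lambda n+\frac{4\Lambda n}{\Lambda^2-4}-\frac{\gamma n}{10\Lambda}.
\end{aligned}
$$

**The gap.** The choice of $\Lambda$ gives $0<J_0\le3\Lambda n$ and
$$
J_1-J_0=\frac{\gamma n}{10\Lambda}-\frac{8n}{\Lambda^2-4}\ge\frac{\gamma n}{20\Lambda}.
$$
Thus $\mathrm{OPT}\le4\Lambda^2/J_1$ in the first case and $\mathrm{OPT}\ge4\Lambda^2/J_0$ in the second, where $J_1/J_0\ge1+\gamma/(60\Lambda^2)$. The construction is a simple graph of linear size. Any positive $\varepsilon_1<\gamma/(60\Lambda^2)$ proves the theorem. ∎
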